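# Universal Polyak Limit and Exact Rate of Unrestarted Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing the best step size and momentum at every iteration gives the conjugate gradient method on a single quadratic, and the average-case optimal method on a random one. Both facts require the method to start from rest. We solve the dynamics exactly for an arbitrary initial momentum: every run has the same parameters and errors as the average-case optimal method for an explicit *effective* spectral distribution. For gapless spectra, the parameters converge to Polyak momentum tuned to an explicit interval that contains the spectrum. In finite dimension, the convergence rate is given by the Green function of an explicit union of intervals. This determines the linear rate discovered by Crowder and Wolfe in 1972. The same formula governs unrestarted Polak–Ribière conjugate gradients on smooth strongly convex functions.

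## 1. Introduction

Scieur & Pedregosa (2020) proved that average-case optimal methods for random quadratics converge to Polyak momentum whenever the expected spectral density has no gaps. Their optimal method can be obtained greedily, by picking at each iteration the step size and momentum that minimize the next error. Their theorem therefore suggests that Polyak momentum is where tuning leads by itself.

This interpretation relies on a cold start. After a warm-up phase, or after crossing a non-quadratic region, the method carries a momentum unrelated to the local quadratic. Its gradients are no longer mutually orthogonal, and the orthogonal polynomials of the spectrum no longer describe it.

On a single problem, this is an old difficulty with the conjugate gradient method. Crowder & Wolfe (1972) gave an example in which a nonstandard first direction replaces finite termination by linear convergence. Powell (1976) proved that on a quadratic, convergence is only linear unless the method terminates. To our knowledge, the linear rate has never been determined.

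**Contributions.** We find a conservation law for greedy momentum and use it to solve the dynamics from any start.

> **Main result 1 (informal)** A warm-started run has **exactly** the parameters and errors of the average-case optimal method for another spectral distribution. This distribution is found by solving one quadratic equation. See Theorem 3.1.

> **Main result 2 (informal)** For gapless spectra, greedy tuning converges to **Polyak momentum** for an explicit interval $[\ell_*,L_*]\supseteq[\ell,L]$. The enlargement is permanent, and it can destroy acceleration. See Theorems 3.2 and 3.3.

> **Main result 3 (informal)** In finite dimension, unrestarted conjugate gradients has an **exact asymptotic rate**, given by a Green function. This also holds for non-quadratic objectives. See Theorems 3.4 and 3.5.

**Paper organization.** We define the methods in §2, state the results in §3, and apply them to two classical examples in §4. The proofs are outlined in §5 and given in §7, using the published results collected in §6.

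### 1.1. Related work

Average-case optimal methods were developed by Pedregosa & Scieur (2020), and extended by Domingo-Enrich et al. (2020) and Cunha et al. (2022). These works start from rest. The cold-start case of our Theorem 3.2 is the theorem of Scieur & Pedregosa (2020).

The asymptotics of *restarted* conjugate gradients have been studied from Akaike (1959) to the recent resolution of Forsythe's conjecture (Colbrook et al., 2026). For unrestarted methods there are worst-case bounds (Ovtchinnikov, 2008; Das Gupta et al., 2024), which do not give the rate of a particular run.

The closest precedent for Theorem 3.1 is Greenbaum (1989). She showed that a slightly perturbed conjugate gradient recurrence behaves like an exact one for a matrix with slightly spread eigenvalues. Our perturbation is confined to the start but has arbitrary size, and our equivalent spectrum is explicit and valid for all time.

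Our conserved function has the form of the generating functions of discrete Neumann and Garnier systems (Moser & Veselov, 1991; Ragnisco, 1992; Suris, 1994), which suggested it. The continued fraction we use is that of Stieltjes (1894).

**Notation.** A polynomial $P$ is *residual* if $P(0)=1$. We write $\nu'$ for the density of the absolutely continuous part of a measure $\nu$. Its *Stieltjes transform* is $\int(\lambda-z)^{-1}\,\mathrm d\nu(\lambda)$. Inner products are extended bilinearly to complex vectors.

## 2. Greedy Momentum on Quadratics

### 2.1. Setting

Let $H$ be a self-adjoint operator on a real Hilbert space, with spectrum in $[\ell,L]$, where $0<\ell<L$. Put $\kappa=L/\ell$. We minimize

$$f(x)=\tfrac12\langle x-x^\star,H(x-x^\star)\rangle,\tag{OPT}$$

and write $g_t=\nabla f(x_t)$. The *spectral measure* of two vectors $u,u'$ is defined by $\langle u,\varphi(H)u'\rangle=\int\varphi\,\mathrm d\sigma_{u,u'}$. That of a single vector $u$ is $\sigma_{u,u}$.

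### 2.2. Average-case analysis

This setting contains the average-case model. Let $H$ be a random matrix with expected spectral distribution $\mu$, acting on square-integrable random vectors. With the inner product $\mathbb E[u^\top u']$, the function $f$ is the expected objective. With $\mathbb E[u^\top H^{-1}u']$, it is $\frac12\mathbb E\|x-x^\star\|_2^2$. In both cases the gradient is $H(x-x^\star)$, and scalars such as step sizes are deterministic.

The *average-case optimal method for $\mu$* is the method whose residual polynomial $P_t$ minimizes $\int P^2\,\mathrm d\mu$ in degree at most $t$. The minimizers are the residual orthogonal polynomials of $\lambda\,\mathrm d\mu(\lambda)$ (Fischer, 1996, Corollary 2.4.7).

### 2.3. Greedy momentum and conjugate gradients

*Greedy momentum*, or the memory gradient method (Miele & Cantrell, 1969), is

$$x_{t+1}=x_t-h_tg_t+m_t(x_t-x_{t-1}),\qquad (h_t,m_t)\text{ minimizing }f(x_{t+1}).\tag{GM}$$

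We study it through a slightly more general recurrence. A *start* is a gradient $g_0\ne0$ together with a velocity $v_0$ such that $\langle g_0,v_0\rangle=0$. While $g_t\neq0$, set

$$\begin{aligned}v_{t+1}&=v_t+\eta_tg_t,&\eta_t&=1/\|g_t\|^2,\\ g_{t+1}&=g_t-\theta_tHv_{t+1},\qquad&\theta_t&=1/\langle v_{t+1},Hv_{t+1}\rangle,\end{aligned}\tag{CG}$$

so that $x_{t+1}=x_t-\theta_tv_{t+1}$. The run *terminates* if some $g_t$ vanishes. By induction,

$$\langle g_t,v_t\rangle=0,\qquad\langle g_t,v_{t+1}\rangle=1,\qquad f(x_t)-f(x_{t+1})=\theta_t/2.\tag{1}$$

The step size is $h_t=\theta_t\eta_t$, and the momentum is $m_t=\theta_t/\theta_{t-1}$ for $t\ge1$. The *cold start* $v_0=0$ gives ordinary conjugate gradients. We call $K=\|g_0\|^2\langle v_0,Hv_1\rangle$ the *conjugacy defect*.

**Lemma 2.1.** *Run (GM) from any two points, or run the method of Fletcher & Reeves (1964) or Polak & Ribière (1969) with exact line searches from any descent direction. After at most two steps, the run has terminated or follows (CG) from some start. For (GM) and Polak–Ribière, this start has $K=0$.*

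The proof is in Appendix A. We count iterations from that start.

### 2.4. Polyak momentum

Polyak momentum (Polyak, 1964) for an interval $[a,b]\subset(0,\infty)$ uses the constant parameters

$$h(a,b)=\frac4{(\sqrt a+\sqrt b)^2},\qquad m(a,b)=\Big(\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}\Big)^2.\tag{PM}$$

## 3. Exact Solution and Convergence to Polyak Momentum

Write $R=(H-z)^{-1}$. To a pair of vectors $(g,v)$ we attach the functions

$$G(z)=\langle g,Rg\rangle,\qquad C(z)=\langle g,Rv\rangle,\qquad U(z)=\langle v,HRv\rangle,$$

and the *discriminant*

$$\Delta(z)=\big(1+2zC(z)\big)^2-4z\,G(z)U(z).\tag{2}$$

Unless stated otherwise, the pair is $(g_0,v_0)$. Then $\Delta(0)=\Delta(\infty)=1$, and $\Delta\equiv1$ for a cold start. Define

$$\ell_*=\inf\big(\{z\in(0,\ell):\Delta(z)<0\}\cup\{\ell\}\big),\qquad L_*=\sup\big(\{z>L:\Delta(z)<0\}\cup\{L\}\big).$$

Thus $0<\ell_*\le\ell<L\le L_*<\infty$.

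**Theorem 3.1 (Effective spectrum).** *For every start, there is a unique finite positive measure $\nu$, compactly supported in $(0,\infty)$, whose Stieltjes transform $S$ satisfies*

$$zU\,S^2-(1+2zC)\,S+G=0\qquad\text{on }\mathbb C\setminus[0,\infty).\tag{3}$$

*The parameters $h_t,m_t$ of (CG) are those of the average-case optimal method for $\mathrm d\nu(\lambda)/\lambda$, and*

$$f(x_t)=\frac12\min_{P(0)=1,\ \deg P\le t}\int P(\lambda)^2\,\frac{\mathrm d\nu(\lambda)}\lambda.\tag{4}$$

*Moreover, $\operatorname{supp}\nu\subseteq[\ell_*,L_*]$, so $f(x_t)\le4\,m(\ell_*,L_*)^tf(x_0)$. With $\delta=\|g_0\|\langle v_0,Hv_0\rangle^{1/2}$,*

$$\sqrt{\ell_*}\ge\sqrt\ell-2\delta,\qquad\sqrt{L_*}\le\sqrt L+2\delta.\tag{5}$$

We next consider gapless spectra. Some condition on the start is needed, since the first search direction could point at the solution.

**Assumption 1.** One of the following holds.

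- **(a) Full-rank start.** The $2\times2$ matrix $W(\lambda)$ of densities of the spectral measures of $(g_0,v_0)$ is positive definite for almost every $\lambda\in[\ell,L]$.
- **(b) Warm-up.** We have $g_0=P(H)e$ and $v_0=V(H)e$, where $P,V$ are real polynomials, $P(0)=1$, and $\sigma_{e,e}'>0$ almost everywhere on $[\ell,L]$.

Case (b) covers the gapless average-case model after a warm-up by any first-order method with deterministic coefficients. The vector $e$ is then the gradient before the warm-up.

**Theorem 3.2 (Universality).** *Under Assumption 1, the run does not terminate, and*

$$h_t\to h(\ell_*,L_*),\qquad m_t\to m(\ell_*,L_*),\qquad\frac{f(x_{t+1})}{f(x_t)}\to m(\ell_*,L_*).$$

*In particular, the rate is that of Polyak momentum for $[\ell,L]$ if and only if $\Delta\ge0$ on $(0,\ell)\cup(L,\infty)$.*

Up to boundary cases, the set of possible limits does not depend on the spectral density.

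**Theorem 3.3 (Possible limits).** *Under Assumption 1, if $K=0$ then $(a,b)=(\ell_*,L_*)$ satisfies*

$$\frac{a+b}2+\frac{\ell L}{\sqrt{ab}}\le\ell+L.\tag{6}$$

*Conversely, take any average-case model with $\mu'>0$ almost everywhere on $[\ell,L]$. Every pair $0<a\le\ell$, $b\ge L$ satisfying (6) strictly equals $(\ell_*,L_*)$ for some full-rank start of (GM). The supremum of the limiting rates is*

$$\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}=1-\frac8\kappa+O(\kappa^{-2}).\tag{7}$$

The cold-start rate is $1-4/\sqrt\kappa+O(1/\kappa)$. The quantity (7) is instead the Chebyshev bound, per step, for conjugate gradients restarted every two steps.

For a finite union $E\subset(0,\infty)$ of nondegenerate compact intervals, let $\gamma(E)$ be the value at $0$ of the Green function of $\mathbb C\setminus E$ with pole at infinity. A formula is recalled in §6.

**Theorem 3.4 (Exact rate).** *Suppose that the spectrum of $H$ consists of $n$ points, and let $E$ be the closure of $\{z\in\mathbb R:\Delta(z)<0\}$.*

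1. *If $\Delta\equiv1$, the run terminates within $n$ steps.*
2. *Otherwise it never terminates, $E\subset(0,\infty)$ is a nonempty union of at most $n$ intervals, and there are constants $c_1,c_2>0$ such that*
$$c_1e^{-2t\gamma(E)}\le f(x_t)\le c_2e^{-2t\gamma(E)}\qquad\text{for all }t.$$
*The parameters $h_t,m_t$ are asymptotically almost periodic. If $E$ is one interval, they converge to Polyak's parameters for $E$.*

Our last result removes the quadratic assumption. Normalize the search direction $p_t$ by $\langle g_t,p_t\rangle=\|g_t\|^2$. Let $\Delta_t$ be the discriminant of the pair $\big(g_t,(p_t-g_t)/\|g_t\|^2\big)$, computed with $H=\nabla^2f(x^\star)$.

**Theorem 3.5 (Non-quadratic objectives).** *Let $f:\mathbb R^d\to\mathbb R$ have a Lipschitz Hessian with $\ell I\preceq\nabla^2f\preceq LI$. Consider any non-terminating run of (GM), or of Polak–Ribière with exact line searches. Then $\Delta_t$ converges to a rational function $\Delta_\infty$, and*

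$$\lim_{t\to\infty}\big(f(x_t)-f(x^\star)\big)^{1/t}=\begin{cases}0&\text{if }\Delta_\infty\equiv1,\\ e^{-2\gamma(E_\infty)}&\text{otherwise,}\end{cases}$$

*where $E_\infty$ is the closure of $\{z\in\mathbb R:\Delta_\infty(z)<0\}$.*

## 4. Two Classical Examples

The example in Crowder & Wolfe (1972) has $H=\operatorname{diag}(1/10,1,1)$ and

$$g_0=\frac{(1,-\sqrt5,0)}{\sqrt6},\qquad v_1=\frac{(10\sqrt5,-14,3\sqrt6)}{4\sqrt{30}}.$$

By Lemma 7.1 below, $\Delta$ can be computed from the pair $(g_0,v_1)$. For this pair,

$$G=\frac{1/4-z}{(1/10-z)(1-z)},\qquad1+2zC=(z+\tfrac25)G,\qquad U=\tfrac58G.$$

Hence $\Delta=G^2(z-\frac1{10})(z-\frac85)$ and $E=[\frac1{10},\frac85]$. Polyak's parameters for $E$ are $8/5$ and $9/25$, which are the known constants of this example. The run is Polyak momentum for condition number $16$, on a problem with condition number $10$.

Next, take $H=I$ and any $v_0\neq0$. Then $\Delta=1-4\delta^2z/(1-z)^2$, so $E$ has endpoints $(\sqrt{1+\delta^2}\pm\delta)^2$. The rate is $\delta^2/(1+\delta^2)$. This recovers the arbitrarily slow behavior of Fletcher–Reeves described by Powell (1977).

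## 5. Proof sketch

We regard the left side of (3) as a binary quadratic form. Each half-step of (CG) changes this form by a shear, so its discriminant is conserved (§7.1).

Composing the shears expands one root of (3) as a continued fraction with coefficients $\eta_0,\theta_0,\eta_1,\dots$ A cold-started run on a tridiagonal matrix has the same coefficients. The root is therefore the Stieltjes transform of a spectral measure $\nu$ of that matrix (§7.2).

The measure $\nu$ has positive density wherever this root is not real. This happens on the continuous spectrum under Assumption 1, and also where $\Delta<0$. Classical asymptotics then apply to $\nu$ (§7.3–7.5). For non-quadratic objectives, the conservation law holds up to summable errors as long as the run stays away from termination (§7.6).

## 6. Asymptotic results for orthogonal polynomials

Let $Q_t$ be the orthonormal polynomials of a measure $\nu$. Its *Jacobi parameters* are the coefficients $A_t>0$ and $B_t$ in

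$$\lambda Q_t=A_tQ_{t+1}+B_tQ_t+A_{t-1}Q_{t-1}.$$

**Theorem 6.1** (Rakhmanov, 1983; Denisov, 2004). *Let $\nu$ be supported on $[a,b]\subset(0,\infty)$ and finitely many other positive points, with $\nu'>0$ almost everywhere on $[a,b]$. Then $A_t\to(b-a)/4$ and $|Q_t(0)/Q_{t+1}(0)|\to\sqrt{m(a,b)}$.*

For $E=\bigcup_{j=1}^k[e_{2j-1},e_{2j}]$ with $0<e_1<\dots<e_{2k}$, one has

$$\gamma(E)=\int_0^{e_1}|T(z)|\prod_i|z-e_i|^{-1/2}\,\mathrm dz.$$

Here $T$ is the monic polynomial of degree $k-1$ for which $T(z)\prod_i|z-e_i|^{-1/2}$ integrates to zero over each gap. In particular, $e^{-2\gamma([a,b])}=m(a,b)$. The harmonic measure of $E$ seen from $0$ has density comparable to $\operatorname{dist}(\lambda,\mathbb R\setminus E)^{-1/2}$.

**Theorem 6.2** (Widom, 1969; Christiansen et al., 2011; 2023). *Let $E$ be as above.*

1. *There are residual polynomials $P_t$ of degree at most $t$ with $\max_E|P_t|=O(e^{-t\gamma(E)})$.*
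2. *Let $\nu$ be an absolutely continuous measure on $E$ plus finitely many atoms. Suppose that*
$$\int_E\log\nu'(\lambda)\operatorname{dist}(\lambda,\mathbb R\setminus E)^{-1/2}\,\mathrm d\lambda>-\infty.$$
*Then its Jacobi parameters are asymptotically almost periodic: they differ by $o(1)$ from almost periodic sequences.*

We also use Stieltjes inversion and two standard facts. First, the Stieltjes transform of a finite real measure has finite nontangential limits almost everywhere, with imaginary part $\pi$ times the density. Second, an analytic function on the upper half-plane vanishes identically if it has nontangential limit zero on a set of positive measure (Luzin–Privalov).

## 7. Results on warm-started methods

### 7.1. The conservation law

For a pair $(g,v)$, define

$$F_{g,v}(X,Y)=G\,X^2-(1+2zC)\,XY+zU\,Y^2.$$

Its discriminant is $\Delta$.

**Lemma 7.1.** *Along any run of (CG), with $H$ bounded and self-adjoint,*

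$$F_{g_t,v_{t+1}}(X,Y)=F_{g_t,v_t}(X-\eta_tzY,\ Y),\qquad F_{g_{t+1},v_{t+1}}(X,Y)=F_{g_t,v_{t+1}}(X,\ Y+\theta_tX).$$

*All these pairs therefore have the same discriminant. Moreover, $\|g_t\|^2\langle v_t,Hv_{t+1}\rangle=K$ for all $t$.*

*Proof.* We use (1) and $HR=I+zR$. Replacing $v_t$ by $v_t+\eta_tg_t$ fixes $G$, sends $C$ to $C+\eta_tG$, and sends $U$ to

$$U+2\eta_tzC+\eta_t^2(\|g_t\|^2+zG)=U+\eta_t(1+2zC)+\eta_t^2zG.$$

This is the first identity. Now let $G,C,U$ refer to $(g_t,v_{t+1})$. Replacing $g_t$ by $g_t-\theta_tHv_{t+1}$ fixes $U$, sends $C$ to $C-\theta_tU$, and sends $G$ to

$$G-2\theta_t(1+zC)+\theta_t^2(\theta_t^{-1}+zU)=G-\theta_t(1+2zC)+\theta_t^2zU.$$

This is the second identity. Both substitutions have determinant one, so they preserve the discriminant.

Finally, expanding the discriminant of $(g_t,v_t)$ at infinity gives

$$\Delta(z)=1-\frac4z\Big(\langle g_t,Hv_t\rangle+\|g_t\|^2\langle v_t,Hv_t\rangle\Big)+O(z^{-2}).$$

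The bracket equals $\|g_t\|^2\langle v_t,Hv_{t+1}\rangle$, which is therefore constant. □

### 7.2. Proof of Theorem 3.1

#### 7.2.1. A continued fraction

The coefficients of $F_{g_t,v_t}(1,S)$ are analytic at $z=\infty$. There the polynomial becomes $-S-\langle v_t,Hv_t\rangle S^2$, which has a simple root at $0$. Hence there is a unique root $S_t(z)$ that is analytic near infinity and vanishes there. This proves the uniqueness of $\nu$. Note that $S_t=0$ if $g_t=0$.

By Lemma 7.1,

$$0=F_{g_{t+1},v_{t+1}}(1,S_{t+1})=F_{g_t,v_t}\big(1-\eta_tz(\theta_t+S_{t+1}),\ \theta_t+S_{t+1}\big).$$

The ratio of the second argument to the first is a root of $F_{g_t,v_t}(1,\cdot)$ that vanishes at infinity. Thus

$$S_t=\cfrac1{-\eta_tz+\cfrac1{\theta_t+S_{t+1}}}.\tag{8}$$

For $k\ge1$, changing $S_{t+1}$ by $O(z^{-k})$ changes the right side by $O(z^{-k-2})$. The finite or infinite sequence $(\eta_t,\theta_t)$ therefore determines $S_0$.

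#### 7.2.2. A cold-started copy

Let $N\le\infty$ be the termination time. In a new Hilbert space with orthonormal basis $(u_t)_{0\le t<N}$, put

$$\tilde g_t=\|g_t\|u_t,\qquad\tilde v_t=\sum_{s<t}\eta_s\tilde g_s,\qquad J=\sum_{t<N}\theta_t^{-1}(\tilde g_t-\tilde g_{t+1})(\tilde g_t-\tilde g_{t+1})^\top,$$

with $\tilde g_N=0$ if $N$ is finite. The matrix $J$ is positive semidefinite and tridiagonal, with nonzero off-diagonal entries. For $t\ge1$, the relation $\eta_tg_t=v_{t+1}-v_t$ and Lemma 7.1 give

$$J_{tt}=\|g_t\|^2\big(\theta_t^{-1}+\theta_{t-1}^{-1}\big)=\frac{\langle g_t,Hg_t\rangle}{\|g_t\|^2}+2K.\tag{9}$$

The diagonal is bounded, so $J$ is a bounded operator.

Since $\langle\tilde g_s-\tilde g_{s+1},\tilde v_{t+1}\rangle=\mathbf 1_{s=t}$, we have

$$J\tilde v_{t+1}=(\tilde g_t-\tilde g_{t+1})/\theta_t,\qquad\langle\tilde v_{t+1},J\tilde v_{t+1}\rangle=1/\theta_t.$$

So $(\tilde g_t,\tilde v_t)$ is the cold-started run of (CG) for $J$, and it has the same $\eta_t,\theta_t$ as the original run.

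Let $\nu$ be the spectral measure of $\tilde g_0$ for $J$. The vector $\tilde g_0$ is cyclic, so $\operatorname{supp}\nu$ is the spectrum of $J$. In particular, **$N$ is finite exactly when $\nu$ has finite support, and it is then the number of atoms.**

For a cold start, (3) reads $S=G$. By §7.2.1, $S_0$ is therefore the Stieltjes transform $S$ of $\nu$. Equation (3) extends to $\mathbb C\setminus[0,\infty)$ by analytic continuation.

Set $w=1+2zC-2zUS$. Equation (3) gives

$$w^2=\Delta,\qquad S\,(1+2zC+w)=2G.\tag{10}$$

On $(-\infty,0)$ we have $\Delta>0$, because either $v_0=0$ or $-4zGU>0$. Since $w\to1$ at $-\infty$, it follows that $w=\sqrt\Delta$ on this half-line. Hence $S=2G/(1+2zC+\sqrt\Delta)$ extends analytically to a disc around $0$, with real values on the real axis. So $0\notin\operatorname{supp}\nu$, the operator $J$ is invertible, and

$$\int\frac{\mathrm d\nu}\lambda=S(0)=G(0)=2f(x_0).$$

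The two runs thus start at the same objective value. By (1), they decrease by the same amounts.

Finally, $\tilde g_t=P_t(J)\tilde g_0$, where $P_t$ is the residual polynomial of the cold-started method with parameters $h_t,m_t$. The $\tilde g_t$ are orthogonal, so the $P_t$ are orthogonal for $\nu$. By §2.2 they are optimal for $\mathrm d\nu/\lambda$. The objective of the copy is $\frac12\int P_t^2\,\mathrm d\nu/\lambda$, which proves (4).

We record the relation to the Jacobi parameters of $\nu$. We have $|Q_t(0)|=1/\|g_t\|$ and $A_t=|J_{t,t+1}|=\|g_t\|\|g_{t+1}\|/\theta_t$. Hence

$$h_t=\frac1{A_t}\Big|\frac{Q_t(0)}{Q_{t+1}(0)}\Big|,\qquad m_t=h_th_{t-1}A_{t-1}^2.\tag{11}$$

#### 7.2.3. The support

**Lemma 7.2.** *On any open interval in $(0,\infty)$ that avoids the spectrum of $H$ and the zeros of $U$, the measure $\nu$ is absolutely continuous, with*

$$\nu'(\lambda)=\frac{\sqrt{\max(-\Delta(\lambda),0)}}{2\pi\lambda|U(\lambda)|}.$$

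*Proof.* Write $S=(1+2zC-w)/(2zU)$ and let $z$ approach the interval from above. By (10), $w$ stays locally bounded and $|\operatorname{Im}w|\to\sqrt{\max(-\Delta,0)}$ locally uniformly. The functions $C$ and $U$ have real limits, and $\operatorname{Im}S>0$. Stieltjes inversion gives the claim. □

**Lemma 7.3.** *We have $\Delta<0$ on $(\ell_*,\ell)\cup(L,L_*)$, and (5) holds.*

*Proof.* The case $v_0=0$ is trivial. Otherwise, let $z=\zeta^2\notin[\ell,L]$ with $\zeta>0$, and consider the real quadratic form

$$q_\zeta(X,Y)=\zeta G\,X^2+(1+2zC)\,XY+\zeta U\,Y^2.$$

Its discriminant is $\Delta(z)$. Put $B=H^{1/2}$ and $y_\pm=Xg_0\pm YBv_0$. Since $zC=\langle g_0,HRv_0\rangle$, partial fractions give

$$q_\zeta(X,Y)=XY+\tfrac12\langle y_+,(B-\zeta)^{-1}y_+\rangle-\tfrac12\langle y_-,(B+\zeta)^{-1}y_-\rangle.\tag{12}$$

So $q_\zeta$ is nondecreasing in $\zeta$ on $(0,\sqrt\ell)$ and on $(\sqrt L,\infty)$.

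On the first interval $G>0$, so $\Delta<0$ means that $q_\zeta$ is positive definite. This persists as $\zeta$ increases. On the second interval $G<0$, so $\Delta<0$ means that $q_\zeta$ is negative definite. This persists as $\zeta$ decreases. The first claim follows.

Now take $X=1/\|g_0\|$ and $Y=\pm1/\|Bv_0\|$, so that $XY=\pm1/\delta$. The other two terms of (12) have total size at most $2/\operatorname{dist}(\zeta,[\sqrt\ell,\sqrt L])$. If this distance exceeds $2\delta$, the form takes both signs and $\Delta>0$. This proves (5). □

If $v_0=0$, then $\nu=\sigma_{g_0,g_0}$ is supported in $[\ell,L]$. Otherwise $U$ has no real zero outside $[\ell,L]$, and Lemma 7.2 gives $\operatorname{supp}\nu\subseteq[\ell_*,L_*]$. Inserting the residual Chebyshev polynomial of $[\ell_*,L_*]$ in (4) gives the bound on $f(x_t)$. This completes the proof of Theorem 3.1. □

### 7.3. Proof of Theorem 3.2

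We show that $\nu'>0$ almost everywhere on $[\ell_*,L_*]$. Lemmas 7.2 and 7.3 prove this outside $[\ell,L]$.

For almost every $\lambda\in[\ell,L]$, the functions $S,G,C,U$ have finite boundary values. Their imaginary parts are $\pi\nu'$, $\pi W_{11}$, $\pi W_{12}$ and $\pi\lambda W_{22}$. If $\nu'(\lambda)=0$, then $S(\lambda)$ is real, and the imaginary part of (3) is

$$W_{11}-2\lambda S\,W_{12}+\lambda^2S^2\,W_{22}=0.\tag{13}$$

In case (a), this contradicts $W\succ0$.

In case (b), equation (13) reads $(P-\lambda SV)^2\sigma'_{e,e}=0$. If it held on a set of positive measure, the Luzin–Privalov theorem would give $P\equiv zSV$. Then $V\not\equiv0$ and $S$ is rational, so $\nu$ has finite support and the run terminates. But by induction in (CG), every $g_t$ is a residual polynomial in $H$ applied to $e$. Such a vector is nonzero, since $\sigma_{e,e}$ has infinite support. This is a contradiction.

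So $\nu$ has infinite support, and Theorem 6.1 applies on $[\ell_*,L_*]$. By (11),

$$h_t\to\frac{4\sqrt{m(\ell_*,L_*)}}{L_*-\ell_*}=h(\ell_*,L_*),\qquad m_t\to m(\ell_*,L_*).$$

Since $2f(x_t)=\sum_{s\ge t}\theta_s$ and $\theta_s/\theta_{s-1}=m_s$, the ratio $f(x_{t+1})/f(x_t)$ has the same limit as $m_t$. □

**Remark 1.** Suppose that $W\succeq cI$ near $\ell$ for some $c>0$. For real $z<\ell$,

$$F_{g_0,v_0}(X,Y)=\langle Xg_0-zYv_0,\ R(Xg_0-zYv_0)\rangle-XY+z\|v_0\|^2Y^2.$$

This form becomes positive definite as $z\uparrow\ell$, because $\int_\ell^{\ell+\varepsilon}\mathrm d\lambda/(\lambda-z)$ diverges. Hence $\ell_*<\ell$, however small $v_0$ is.

### 7.4. Proof of Theorem 3.3

For $h=h(a,b)$ and $m=m(a,b)$, put

$$\alpha=\frac{1+m}h=\frac{a+b}2,\qquad\beta=\frac h{1-m}=\frac1{\sqrt{ab}}.$$

**Necessity.** Let $(a,b)=(\ell_*,L_*)$. By (9) with $K=0$ and Theorem 3.2,

$$\frac{\langle g_t,Hg_t\rangle}{\|g_t\|^2}=\frac{1+m_t}{h_t}\to\alpha,\qquad\frac{\langle g_t,H^{-1}g_t\rangle}{\|g_t\|^2}=h_t\sum_{s\ge t}\frac{\theta_s}{\theta_t}\to\beta.$$

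Now (6) follows from $H+\ell LH^{-1}\preceq(\ell+L)I$.

**Sufficiency.** We use rotating trajectories, as in the example of Crowder and Wolfe. We have $\alpha\beta>1$ and $\alpha+\ell L\beta<\ell+L$. So $(\alpha,\beta)$ is interior to the convex hull of $\{(\lambda,1/\lambda):\lambda\in[\ell,L]\}$.

The moment pairs of positive probability densities form a dense convex subset of this hull, and hence contain its interior. Choose a probability measure $\sigma$ with such a density and with $\int\lambda\,\mathrm d\sigma=\alpha$ and $\int\lambda^{-1}\mathrm d\sigma=\beta$.

Let $\xi,\xi'$ be independent standard Gaussian vectors, independent of $H$. Since $\sigma\ll\mu$, there is a function $\psi$ such that $e=\psi(H)\xi$ and $e'=\psi(H)\xi'$ both have spectral measure $\sigma$. Also $\sigma_{e,e'}=0$.

Put $\rho=\sqrt m$, and define $\varphi(\lambda)\in[0,\pi]$ on $[a,b]$ by $1+m-h\lambda=2\rho\cos\varphi(\lambda)$. For $t\ge-1$, set

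$$g_t=\rho^t\big(\cos(t\varphi(H))\,e+\sin(t\varphi(H))\,e'\big),\qquad x_t=x^\star+H^{-1}g_t.$$

Then $g_{t+1}=(1+m-hH)g_t-mg_{t-1}$, so $x_t$ follows Polyak momentum for $[a,b]$. Moreover,

$$\langle g_{t+1},g_t\rangle=\tfrac12m^t(1+m-h\alpha)=0,\qquad\langle g_{t+1},x_{t+1}-x_t\rangle=\tfrac12m^t\big(h-(1-m)\beta\big)=0.$$

Since $m\ne0$, the vector $g_{t+1}$ is orthogonal to both $g_t$ and $x_t-x_{t-1}$. The trajectory is therefore a run of (GM).

Its velocity $v_0$ is a nonzero multiple of $x_0-x_{-1}$. Assumption 1(a) holds because $\sin\varphi>0$ on $(a,b)$. The parameters $(h,m)$ determine the interval, so Theorem 3.2 gives $(\ell_*,L_*)=(a,b)$.

**The worst rate.** By (6) and the arithmetic–geometric mean inequality,

$$\frac{1+m}{1-m}=\alpha\beta\le\frac{(\ell+L)^2}{4\ell L}.$$

This says that $m$ is at most (7). Equality holds when $a+b=\ell+L$ and $\sqrt{ab}=2\ell L/(\ell+L)$. That interval contains $[\ell,L]$ in its interior, and shrinking it slightly about its center makes (6) strict. □

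### 7.5. Proof of Theorem 3.4

Let $D$ be the monic polynomial whose simple roots are the $n$ eigenvalues. Then $DG$, $DC$ and $DU$ are polynomials of degree less than $n$.

If $\Delta\equiv1$, then (10) gives $S=G/(1+zC)$, which has at most $n$ poles. So $\nu$ has at most $n$ atoms, and the run terminates within $n$ steps. Conversely, if $g_N=0$, then Lemma 7.1 shows that $\Delta$ is the discriminant of $(0,v_N)$, which is $1$.

Assume now that $\Delta\not\equiv1$. Then $v_0\ne0$, and $\nu$ has infinite support. By Lemma 7.2, $\nu$ consists of the density $\sqrt{-\Delta}/(2\pi\lambda|U|)$ on $E$ and finitely many atoms. In particular, $E$ is nonempty.

The polynomial $D^2\Delta$ is monic of degree $2n$ and positive on $(-\infty,0]$. So $E$ is a union of at most $n$ nondegenerate compact intervals in $(0,\infty)$. The function $\log\nu'$ has only finitely many logarithmic singularities on $E$, so the integral in Theorem 6.2 is finite.

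**Upper bound.** In (4), use a fixed residual polynomial vanishing at the atoms, multiplied by a polynomial from Theorem 6.2(1).

**Lower bound.** Let $\omega$ be the harmonic measure of $E$ seen from $0$, and let $P$ be residual of degree at most $t$. Subtracting $t$ times the Green function from $\log|P|$ gives a subharmonic function outside $E$ that is bounded above. Hence $\int\log|P|\,\mathrm d\omega\ge-t\gamma(E)$. By Jensen's inequality,

$$\int P^2\,\frac{\mathrm d\nu}\lambda\ge\int P^2\frac{\nu'}{\lambda\omega'}\,\mathrm d\omega\ge e^{-2t\gamma(E)}\exp\int\log\frac{\nu'}{\lambda\omega'}\,\mathrm d\omega.$$

The last integral is finite.

**Parameters.** Let $J_t$ be the compression of $J$ to the span of $u_0,\dots,u_t$. From $J_t\tilde v_{t+1}=\tilde g_t/\theta_t$ we obtain $h_t=(J_t^{-1})_{tt}$. All the $J_t$ have spectrum in $[\ell_*,L_*]$.

Approximate $1/\lambda$ uniformly on this interval by a polynomial. This approximates $h_t$, uniformly for large $t$, by a fixed polynomial in a bounded number of the latest Jacobi parameters. Asymptotically almost periodic sequences form a uniformly closed algebra. So Theorem 6.2(2) gives the claim for $h_t$, and (11) gives it for $m_t$. If $E$ is one interval, apply Theorem 6.1 and (11). □

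### 7.6. Proof of Theorem 3.5

#### 7.6.1. Reduction to a perturbed recurrence

Discard the first two steps. Both methods then perform exact line searches along $p_t=g_t+\beta_tp_{t-1}$, with $\langle g_t,p_{t-1}\rangle=0$. For (GM), the coefficient of $g_t$ in the step is nonzero because $x_t$ is already optimal along $p_{t-1}$.

Let $\bar H_t$ be the mean Hessian on the segment $[x_t,x_{t+1}]$. Then

$$g_{t+1}=g_t-\frac{\|g_t\|^2}{\langle p_t,\bar H_tp_t\rangle}\bar H_tp_t,\qquad\langle p_t,M_tp_{t-1}\rangle=0.\tag{14}$$

For Polak–Ribière, $M_t=\bar H_{t-1}$, since $p_t\perp g_t-g_{t-1}$. For (GM), $M_t=\bar H_t$, since $p_{t-1}\perp g_{t+1}-g_t$.

The second relation in (14) gives $\langle p_t,M_tp_t\rangle\le\langle g_t,M_tg_t\rangle$, so $\|p_t\|^2\le\kappa\|g_t\|^2$. Each line search therefore removes at least a fraction $\kappa^{-2}$ of the objective gap. The Hessian is Lipschitz, so the following sequence is summable:

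$$\varepsilon_t=\|\bar H_t-H\|+\|M_t-H\|+\|M_{t+1}-H\|.$$

The states $s_t=(g_t,p_t)/\|g_t\|$ lie in the compact set

$$\mathcal K=\{(g,p):\|g\|=1,\ \langle g,p\rangle=1,\ \|p\|^2\le\kappa\}.$$

For $s=(g,p)$, let $\Delta[s]$ be the discriminant of the start $(g,p-g)$. Discriminants are unchanged by $(g,v)\mapsto(cg,v/c)$, so $\Delta_t=\Delta[s_t]$. One normalized step of (CG) is the map $\Phi$ given by

$$\hat g=g-\frac{Hp}{\langle p,Hp\rangle},\qquad\hat p=\hat g+\|\hat g\|^2p,\qquad r(s)=\|\hat g\|,\qquad\Phi(s)=\frac{(\hat g,\hat p)}{r(s)}.$$

It is smooth where $r>0$, and $\Delta[\Phi(s)]=\Delta[s]$ by Lemma 7.1.

Take $s=s_t$. By (14), we have $g_{t+1}/\|g_t\|=\hat g+O(\varepsilon_t)$, and

$$\langle\hat g,g\rangle=\frac{\langle p-g,(H-M_t)p\rangle}{\langle p,Hp\rangle}=O(\varepsilon_t).$$

Using (14) at time $t+1$,

$$\beta_{t+1}=-\frac{\langle\hat g,Hp\rangle}{\langle p,Hp\rangle}+O(\varepsilon_t)=\langle\hat g,\hat g-g\rangle+O(\varepsilon_t)=\|\hat g\|^2+O(\varepsilon_t).$$

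Consequently $\|g_{t+1}\|/\|g_t\|=r(s_t)+O(\varepsilon_t)$. Also, for each $c>0$ and all large $t$,

$$r(s_t)\ge c\quad\Longrightarrow\quad s_{t+1}=\Phi(s_t)+O_c(\varepsilon_t).\tag{15}$$

#### 7.6.2. Convergence of the discriminant

All discriminants lie in a finite-dimensional space of rational functions with denominator $\det(H-z)^2$. Fix a norm on this space. The discriminant depends polynomially on its pair of vectors. Since $\Delta[s]$ is also the discriminant of $(\hat g,p)$, and that of $(0,p)$ is $1$,

$$\|\Delta[s]-1\|\le c_0\,r(s)\qquad\text{on }\mathcal K.\tag{16}$$

Suppose that $\Delta_t$ does not tend to $1$. Then $\|\Delta_t-1\|\ge2c$ infinitely often, for some $c>0$. By (15) and (16), whenever $t$ is large and $\|\Delta_t-1\|\ge c$, we have $\|\Delta_{t+1}-\Delta_t\|=O_c(\varepsilon_t)$.

Choose a time with $\|\Delta_t-1\|\ge2c$ after which these error bounds sum to less than $c$. By induction, $\|\Delta_t-1\|\ge c$ from then on. So $\Delta_t$ converges to some $\Delta_\infty\not\equiv1$. Thus $\Delta_t$ converges in every case.

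#### 7.6.3. The rate

Suppose that $\Delta_\infty\not\equiv1$. By (16), $r(s_t)$ is eventually bounded below. Let $\tau$ be any weak limit point of the empirical distributions of $s_1,\dots,s_T$. It is supported on $\{s\in\mathcal K:\Delta[s]=\Delta_\infty\}$, where $\log r$ is bounded and continuous. By (15), it is $\Phi$-invariant.

For every $s$ in this set, Theorem 3.4 gives

$$\frac1T\sum_{j<T}\log r(\Phi^js)\to-\gamma(E_\infty).$$

Invariance and bounded convergence yield $\int\log r\,\mathrm d\tau=-\gamma(E_\infty)$. Since $\tau$ was arbitrary, $T^{-1}\log\|g_T\|\to-\gamma(E_\infty)$.

Suppose instead that $\Delta_\infty\equiv1$. We claim that $\min_{0\le j<d}r(s_{t+j})\to0$. Otherwise, along a subsequence, this minimum is bounded below and $s_t$ converges to some $s$ with $\Delta[s]\equiv1$. By (15), $r(\Phi^js)>0$ for all $j<d$. This contradicts termination within $d$ steps in Theorem 3.4.

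The one-step gradient ratios are bounded, so the claim gives $\|g_{t+d}\|/\|g_t\|\to0$. Hence $\|g_t\|^{1/t}\to0$.

In both cases the theorem follows, because $f(x_t)-f(x^\star)$ is comparable to $\|g_t\|^2$. □

## 8. Conclusion and future work

A warm-started conjugate gradient run is the average-case optimal method for an effective spectrum that its start determines. For gapless spectra, greedy tuning therefore still leads to Polyak momentum. The limit can belong to a larger interval than the spectrum, and later iterations cannot correct this because the discriminant is conserved.

Our results assume exact arithmetic and exact searches. In Theorem 3.5, the function $\Delta_\infty$ is a limit along the run rather than a closed-form function of the initial point. That theorem covers neither Fletcher–Reeves nor infinite dimension. It would also be useful to know whether methods with longer memory, such as L-BFGS, obey a similar conservation law.

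## A. Proof of Lemma 2.1

**Fletcher–Reeves.** The directions satisfy $p_t=g_t+(\|g_t\|^2/\|g_{t-1}\|^2)p_{t-1}$. With $v_{t+1}=p_t/\|g_t\|^2$, this is the first line of (CG). After one exact line search we have $\langle g_t,v_t\rangle=0$, and the exact step along $-v_{t+1}$ has coefficient $\theta_t$.

**Greedy momentum.** After one step, renumber so that the current point is $x_0$. Then $g_0$ is orthogonal to $s=x_0-x_{-1}\ne0$. Set

$$v_0=-\frac{\langle g_0,Hs\rangle}{\|g_0\|^2\langle s,Hs\rangle}\,s.$$

Then $\langle s,Hv_1\rangle=0$, so $K=0$. The gradient $g_1$ produced by (CG) is orthogonal to $s$ and $v_1$, and hence to $g_0$. The first step of (CG) is therefore the step of (GM).

For $t\ge1$, Lemma 7.1 gives $\langle v_t,Hv_{t+1}\rangle=0$. So $g_{t+1}$ is orthogonal to $v_t$ and $v_{t+1}$. These vectors span the same plane as $g_t$ and $x_t-x_{t-1}$, so all later steps agree too.

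**Polak–Ribière.** The coefficient is $\beta_t=\langle g_t,g_t-g_{t-1}\rangle/\|g_{t-1}\|^2$. After two exact line searches, $\langle g_t,p_{t-1}\rangle=0$ and $\langle g_{t-1},p_{t-1}\rangle=\|g_{t-1}\|^2$. These identities give $p_t\perp g_t-g_{t-1}$, that is, $\langle p_t,Hp_{t-1}\rangle=0$. Hence $g_{t+1}$ is orthogonal to $p_t$ and $p_{t-1}$, and the method coincides with (GM) from then on. □
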